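# DOUBLY LOGARITHMIC COMPLEXITY AND EXACT INFEASIBILITY DETECTION FOR STRONGLY CONVEX QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for minimizing, over a polyhedron, the maximum of any number of quadratic functions whose Hessians have eigenvalues in $[1,\kappa]$. Given a bound $R$ on the norm of the minimizer, it attains accuracy $\epsilon R^2$ with a number of arithmetic operations and linear programs that is polynomial in the dimensions, $\log\kappa$, and $\log\log(1/\epsilon)$. No constraint qualification or strict complementarity is assumed, and no other condition number enters the bound. As a consequence, the feasibility of a rational system of strictly convex quadratic and linear inequalities can be decided exactly with polynomially many arithmetic operations and linear programs. We also prove that this decision problem is at least as hard as PosSLP, the problem of finding the sign of an arithmetic circuit. Given the recent strongly polynomial algorithm for linear programming, the two problems are therefore polynomial-time equivalent. Given the same algorithm, feasibility with merely positive semidefinite Hessians lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. All operation counts refer to exact arithmetic at unit cost.

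**Key words.** quadratically constrained optimization, infeasibility detection, inexact subproblem solutions, Newton methods, arithmetic complexity

**AMS subject classifications.** 49M15, 65K05, 68Q25, 90C25, 90C60

## 1. Introduction

We design and analyze an algorithm for the feasibility problem

$$\text{(FP)}\qquad \min_{x\in P}\ v(x):=\max_{i\in\mathcal Q}c_i(x),\qquad P:=\{x\in\mathbb R^n: c_i(x)\le 0\ \text{ for } i\in\mathcal L\}.$$

The functions indexed by $\mathcal Q\neq\emptyset$ are strongly convex quadratics, those indexed by $\mathcal L$ are affine, and there are $m$ functions in all.

When $P\ne\emptyset$, the sign of the optimal value $v^*$ classifies any differentiable optimization problem with constraints $c(x)\le0$:

- If $v^*<0$, then every minimizer is a Karush–Kuhn–Tucker (KKT) point.
- If $v^*>0$, then the problem is infeasible.
- If $v^*=0$, then there is one feasible point, and the Mangasarian–Fromovitz constraint qualification fails there.

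These are the three outcomes that the inexact sequential quadratic optimization (SQO) method of Curtis, Johnson, Robinson, and Wächter [9] reaches in the limit, for a much wider class of problems and with an $\ell_1$ measure of infeasibility. Their analysis gives no rate. They also point out that a closely related method [7] solves its subproblems exactly in order to detect infeasibility rapidly. This leaves two questions. Can the speed of Newton's method be retained under inequality constraints, without regularity assumptions, when the work spent on subproblems is counted? And how much work does it take to tell the three outcomes apart?

We answer both for (FP), counting exact additions, subtractions, multiplications, divisions, and comparisons, together with calls to a linear programming (LP) solver. Suppose that the Hessians have eigenvalues in $[1,\kappa]$, that the minimizer has norm at most $R$, and that $\kappa$ and $R$ are known. Theorem 3.8 shows that accuracy $\epsilon R^2$ is reached with

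$$\mathrm{poly}(n,m,\log\kappa)\,\big(\log\log(4/\epsilon)\big)^4$$

operations and LPs. The bound is global, and it does not depend on the linear or constant terms of the constraints. Corollaries treat linear or strongly convex quadratic objectives and, locally, smooth strongly convex constraints.

For rational data, the sign of $v^*$ is then found with polynomially many operations and LPs (Theorem 4.1). A recent preprint [25] solves LP in strongly polynomial time. With that result, and a matching hardness proof, we show that deciding whether ellipsoids have a common point is polynomial-time equivalent to PosSLP (Theorems 4.1 and 4.2). For singular Hessians we obtain short certificates, though not a deterministic polynomial algorithm (Theorem 4.3). The preprint is used only to replace LP calls by arithmetic.

Earlier guarantees lack at least one of these features. Interior-point methods are polynomial in the dimensions, but their bounds grow like $\log(1/\epsilon)$ [16]. Since $|v^*|$ can be doubly exponentially small, this yields only an exponential bound for finding its sign. Stabilized SQO methods converge superlinearly on degenerate problems [13, 22], but in a neighborhood that depends on the constraint gradients at the solution. Methods with quadratically constrained subproblems [2] take the solution of problems such as (FP) as a primitive. Doubly logarithmic bounds are known for a single ball constraint [24], and for general semialgebraic problems at a cost exponential in the dimension [19].

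Exact feasibility tests with polynomial operation counts are known when the number of variables or of constraints is fixed [3, 12, 17]. Exact algorithms in the tradition of Tardos, such as [8, 10], concern linear constraints and rational solutions. For the larger class of semidefinite programs, Ramana [18] gives certificates that consist of real numbers, and Tarasov and Vyalyi [20] prove hardness for arithmetic circuit comparison. We know of no earlier polynomial operation count for arbitrarily many ellipsoids in arbitrary dimension.

Our algorithm searches for the orders of magnitude of the optimal multipliers and slacks. A correct guess turns (FP) into a smooth problem without sign constraints. Newton's method solves that problem rapidly, except near at most $m$ critical scales. Two LPs built around the resulting point then either reject the guess or certify a new bound. Like the subproblem solutions in [9], these LP models need only modest relative accuracy, here $O(\log(mn\kappa))$ bits.

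Several ingredients are borrowed. The regularized step is of the type used in [13, 22], and taking long steps between critical scales recalls Vavasis and Ye [21]. The polyhedral models adapt constructions in [5, 23], and the outer loop is a multivariate form of doubling search [6]. Combining fast convergence with a separation bound to obtain exact decisions follows [1, 11].

Section 2 states the algorithm, and section 3 bounds its cost. Section 4 treats exact decisions, and section 5 lists what remains open.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\log$ for $\log_2$. The vector $e\in\mathbb R^m$ has $e_i=1$ for $i\in\mathcal Q$ and $e_i=0$ for $i\in\mathcal L$. A power of two may have a negative exponent. It is computed from its exponent by repeated squaring.

## 2. Algorithm descriptions

We first describe the initialization, then two subroutines, and finally the complete method.

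### 2.1. Setting and initialization

Write $c_i(x)=\frac12x^TQ_ix+\ell_i(x)$ with $\ell_i(x)=a_i^Tx+b_i$, where $Q_i=0$ for $i\in\mathcal L$. Let $H(y):=\sum_iy_iQ_i$.

**Assumption 2.1.** *The polyhedron $P$ is nonempty. Numbers $\kappa\ge2$ and $R>0$ are known such that $I\preceq Q_i\preceq\kappa I$ for all $i\in\mathcal Q$ and the minimizer $x^*$ of* (FP) *satisfies $\|x^*\|\le R$.*

Define the slacks $s(x,\tau):=\tau e-c(x)$ and $s^*:=s(x^*,v^*)\ge0$. Since $P$ is polyhedral, there is a multiplier vector $y^*$, fixed throughout, with

$$y^*\ge0,\qquad e^Ty^*=1,\qquad \sum_iy_i^*\nabla c_i(x^*)=0,\qquad y_i^*s_i^*=0\ \text{ for all } i. \tag{2.1}$$

Expanding $\sum_iy_i^*c_i$ about $x^*$ gives

$$(y^*)^Ts(x,\tau)+\tfrac12\|x-x^*\|^2\le\tau-v^*\qquad\text{for all }(x,\tau). \tag{2.2}$$

We begin by normalizing the problem. At most $m$ LPs identify the affine hull of $P$. If it is a point, we return that point. Otherwise, let $x^\circ$ be its point of least norm. Let the columns of $Z$ be an orthogonal basis of its direction space, each scaled to have $\infty$-norm one, so that $I\preceq Z^TZ\preceq nI$. Substitute $x^\circ+RZx$ for $x$, divide all functions by $R^2$, discard constant affine constraints, and replace $\kappa$ by $n\kappa$.

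We may thus assume that $R=1$, that $P$ has interior points, and that $a_i\ne0$ for $i\in\mathcal L$. The target accuracy is $\epsilon\in(0,1)$. Let $G$ be the least power of two with $G\ge16n\kappa$, let $L$ be the least power of two with $2^{-L}G\le\epsilon$, and set

$$W:=m+1+n\lceil\log(8\kappa)\rceil .$$

With $C:=\{x:\|x\|_\infty\le2\}$, we use LPs to compute

$$\begin{aligned}
v_0&:=\min_{x\in P\cap C}\ \max_{i\in\mathcal Q}\ell_i(x), & K&:=\{x\in P\cap C:\ \ell_i(x)\le v_0+G/4\ \text{ for } i\in\mathcal Q\},\\
S_i&:=\max_{x\in K}\big(e_i(v_0+G/2)-\ell_i(x)\big), & Y_i&:=G/S_i,
\end{aligned}$$

and a vector $y^\circ$ satisfying

$$e^Ty^\circ=1,\qquad 0\le y^\circ\le Y,\qquad \Big\|\sum_iy_i^\circ a_i\Big\|_\infty\le\kappa. \tag{2.3}$$

Lemma 3.1 shows that these quantities exist and that $y^*\le Y$ and $s^*\le S$. The algorithm searches for the unknown exponents

$$\xi_i:=\log(Y_i/y_i^*),\qquad \xi_{m+i}:=\log(S_i/s_i^*)\qquad(i=1,\dots,m),$$

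which lie in $[0,\infty]$.

A *guess* is a vector $u\in\{0,\dots,2L\}^{2m}$. It determines

$$\alpha_i:=2^{-u_i}Y_i,\qquad \beta_i:=2^{-u_{m+i}}S_i,\qquad \theta_i:=\alpha_i/\beta_i,\qquad g:=\max_i\alpha_i\beta_i. \tag{2.4}$$

Note that $g$ is a power of two. The guess is *correct* if $u\le\xi$, that is, if $y^*\le\alpha$ and $s^*\le\beta$.

### 2.2. A Newton method for locating the minimizer

Fix a guess. For $y$ with $e^Ty=1$ and $H(y)\succ0$, let $x(y)$ be the minimizer of $y^Tc(\cdot)$ over $\mathbb R^n$, and define

$$\psi(y):=-y^Tc(x(y))+\sum_i\frac{y_i^2}{2\theta_i}.$$

We impose no sign constraints on $y$. Instead, we keep it in the set

$$\Omega:=\{y:\ e^Ty=1,\ \tfrac12I\prec H(y)\prec2\kappa I\}$$

by means of the barrier

$$B(y):=-\ln\det\frac{H(y)-\frac12I}{2\kappa}-\ln\det\frac{2\kappa I-H(y)}{2\kappa}.$$

All directions $h$ satisfy $e^Th=0$, and we write $|h|:=\|H(h)\|_F$.

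For $\mu>0$, let $h_{\rm N}$ be the Newton direction of $\psi/\mu+B$ at $y\in\Omega$, and let $\nu^2:=-\nabla(\psi/\mu+B)(y)^Th_{\rm N}$. We call $y$ *$\mu$-centered* if $\nu^2\le1/4$.

The procedure $\mathrm{Center}(y,\mu)$ fails if $y\notin\Omega$. Otherwise, it repeats the update $y\leftarrow y+h_{\rm N}/(2+2\nu^2)$ until $y$ is $\mu$-centered, and fails if $740W^2$ updates do not suffice. The derivatives involved are rational functions of $y$, so no logarithm is evaluated.

To reduce $\mu$ by a small factor $\eta$, we first take the regularized step

$$h(y,\mu,\eta):=\arg\min_h\ \nabla\psi(y)^Th+\tfrac12h^T\nabla^2\psi(y)h+\frac{\mu}{\eta^2}|h|^2, \tag{2.5}$$

which requires the solution of one linear system.

**Algorithm 1** (locating the minimizer).

1. Set $t\leftarrow t_0:=6L+W$ and $y\leftarrow\mathrm{Center}(y^\circ,2^tg)$. If this fails, return $x(y^\circ)$.
2. If $t=0$, or step 3 has been executed $m(64W+12\lceil\log t_0\rceil)$ times, return $x(y)$.
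3. Set $\mu\leftarrow2^tg$. For each $j\in\{1,2,4,\dots\}$ with $j\le t$, call $\mathrm{Center}(y+h(y,\mu,2^{-j}),\,2^{-j}\mu)$. Also call $\mathrm{Center}(y,\mu/2)$, which counts as a call with $j=1$.
4. If all calls fail, return $x(y)$. Otherwise, choose a successful call with the largest $j$, replace $y$ by its output, set $t\leftarrow t-j$, and go to step 2.

### 2.3. A test based on inexact models

For $z\in[-1,1]$, define

$$\varphi_N(z):=\min\Big\{\sum_{k=0}^{N-1}4^{-k}\big(w_k-\tfrac14\big):\ z_0=z,\ \ |z_k|\le w_k\le1,\ \ z_{k+1}=2w_k-1\ \ (0\le k<N)\Big\}.$$

This is a convex approximation of $z^2$. Its epigraph is described by $O(N)$ linear constraints and auxiliary variables. We take the least $N$ with $4^N\ge576Wn^2\kappa$.

For $i\in\mathcal Q$, symmetric Gaussian elimination gives $Q_i=\sum_jd_{ij}l_{ij}l_{ij}^T$ with $d_{ij}>0$ and $\|l_{ij}\|_1=1$. Let $\rho$ be the least power of two with $\rho^2\ge4Wg$. Given a point $\bar x$, define on the cube $X:=\{x:\|x-\bar x\|_\infty\le3\rho\}$ the models

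$$\tilde c_i(x):=c_i(\bar x)+\nabla c_i(\bar x)^T(x-\bar x)+\frac{9\rho^2}{2}\sum_jd_{ij}\,\varphi_N\Big(\frac{l_{ij}^T(x-\bar x)}{3\rho}\Big).$$

For $i\in\mathcal L$, put $\tilde c_i:=c_i$.

**Algorithm 2** (testing a guess).

1. Obtain $\bar x$ from Algorithm 1 and form the models $\tilde c_i$.
2. Minimize $\max_{j\in\mathcal Q}\tilde c_j$ over $P\cap X$. If this LP is infeasible, reject the guess. Otherwise, let $\tilde x$ be a solution and $\tilde v$ the optimal value. If $\|\tilde x-\bar x\|_\infty>2\rho$, reject the guess.
3. Set $\tilde\tau\leftarrow\tilde v+g/8$ and choose $i$ with $\alpha_i\beta_i=g$. Use an LP to decide whether some $x\in P\cap X$ satisfies
$$\tilde c_j(x)\le\tilde\tau\ \text{ for all } j\in\mathcal Q\qquad\text{and}\qquad e_i\tilde\tau-\tilde c_i(x)\ge\beta_i/2. \tag{2.6}$$
If so, return $(\tilde x,i)$. Otherwise, return $(\tilde x,m+i)$.

### 2.4. The complete algorithm

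The outer loop keeps certified lower bounds $p\le\xi$ and a separate increment $\Delta_k$ for each exponent.

**Algorithm 3** (solving (FP)).

1. Initialize as in section 2.1. Set $p_k\leftarrow0$ and $\Delta_k\leftarrow1$ for $k=1,\dots,2m$.
2. Set $u_k\leftarrow p_k+\Delta_k-1$ for all $k$, and call Algorithm 2.
3. If the guess is rejected, reset every $\Delta_k$ to $1$ and go to step 2.
4. Let $(\tilde x,k)$ be the output. If $g\le\epsilon$, return $\tilde x$. Otherwise, set $p_k\leftarrow p_k+\Delta_k$ and then $\Delta_k\leftarrow2\Delta_k$, and go to step 2.

## 3. Complexity analysis

Assumption 2.1 and the normalization of section 2.1 are in force in all lemmas of this section.

### 3.1. Well-posedness

We first justify the initialization and bound the error of the models.

**Lemma 3.1.** *For all $i$, we have $0<S_i<\infty$, $s_i^*\le S_i$, and $y_i^*\le Y_i$. The system* (2.3) *is feasible.*

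*Proof.* On $C$ we have $0\le c_i-\ell_i\le2n\kappa\le G/8$. Since $\|x^*\|\le1$, it follows that $v_0\le v^*\le v_0+G/8$. Hence the polytope $K$ contains all points of $P$ near $x^*$, and so has interior points. This gives $0<S_i<\infty$. Evaluating at $x^*\in K$ gives $s_i^*\le S_i$.

Put $\tau_0:=v_0+G/2$. For $x\in K$ and $j\in\mathcal Q$ we have $\tau_0-\ell_j(x)\ge G/4$. Therefore

$$s_j(x,\tau_0)\ge\tfrac12\big(e_j\tau_0-\ell_j(x)\big)\ge0\qquad\text{for every } j.$$

Applying (2.2) at a point that attains $S_i$ yields $y_i^*S_i/2\le\tau_0-v^*\le G/2$, so $y_i^*\le Y_i$. Finally, $\sum_iy_i^*a_i=-H(y^*)x^*$ by (2.1), so $y^*$ satisfies (2.3). ∎

**Lemma 3.2.** *On $X$, we have $c_i-e_ig/8\le\tilde c_i\le c_i$ for all $i$.*

*Proof.* Any feasible choice of variables in the definition of $\varphi_N$ satisfies

$$z_k^2\le w_k^2=w_k-\tfrac14+\tfrac14z_{k+1}^2 .$$

Thus $z^2\le\sum_k4^{-k}(w_k-\frac14)+4^{-N}z_N^2$, with equality for the feasible choice $w_k=|z_k|$. Since $|z_N|\le1$, we obtain $z^2-4^{-N}\le\varphi_N(z)\le z^2$.

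Next, $\|l_{ij}\|^2\ge1/n$ gives $\sum_jd_{ij}\le n\operatorname{tr}Q_i\le n^2\kappa$. As $\rho^2<16Wg$, the error of $\tilde c_i$ is at most $72Wn^2\kappa4^{-N}g\le g/8$. ∎

To analyze Algorithm 1, we add a constant to $\psi$ so that it becomes a sum of squares. Let $r(y):=\sum_iy_i\nabla c_i(x^*)$. Whenever $e^Ty=1$ and $H(y)\succ0$, we have $y^Tc(x^*)=v^*-y^Ts^*$ and $x(y)=x^*-H(y)^{-1}r(y)$. Hence

$$E(y):=\psi(y)+v^*+\sum_i\frac{\theta_i(s_i^*)^2}{2}=\tfrac12r(y)^TH(y)^{-1}r(y)+\sum_i\frac{(y_i+\theta_is_i^*)^2}{2\theta_i}. \tag{3.1}$$

The function $\Phi_\mu:=E/\mu+B$ is nonnegative on $\Omega$ and has the same derivatives as $\psi/\mu+B$.

We also use an exact expansion. Put $w:=\sum_ih_i\nabla c_i(x(y))$. Expanding $(y+h)^Tc(\cdot)$ about $x(y)$ and minimizing shows that, if $H(y+h)\succ0$, then

$$E(y+h)=E(y)+\nabla\psi(y)^Th+\tfrac12w^TH(y+h)^{-1}w+\sum_i\frac{h_i^2}{2\theta_i}. \tag{3.2}$$

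In particular,

$$A(h):=h^T\nabla^2\psi(y)h=w^TH(y)^{-1}w+\sum_ih_i^2/\theta_i.$$

This form is positive definite, so the Newton direction and the step (2.5) are well defined.

**Lemma 3.3.** *If $y\in\Omega$, then the iterates of $\mathrm{Center}(y,\mu)$ remain in $\Omega$. If also $\Phi_\mu(y)\le37W^2$, then the procedure succeeds.*

*Proof.* We first verify self-concordance, by the compatibility argument of [16]. Fix $h$, and let $a,b\ge0$ satisfy $a^2=A(h)/\mu$ and $b^2=h^T\nabla^2B(y)h$. The first log-determinant in $B$ gives $-bH(y)\preceq H(h)\preceq bH(y)$.

By (3.2), the third derivative of $E$ along $h$ is $-3w^TH(y)^{-1}H(h)H(y)^{-1}w$. That of $B$ is at most $2b^3$ in magnitude. The third derivative of $\Phi_\mu$ is therefore bounded in magnitude by

$$3a^2b+2b^3\le2(a^2+b^2)^{3/2}.$$

Since $\Phi_\mu$ tends to infinity at the boundary of $\Omega$, it is standard self-concordant.

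We use two facts about such functions [15, section 4.1]. A step of local norm $\zeta\le1/2$ stays in the domain, and the function exceeds its linearization there by at most $\zeta^2$. Moreover,

$$\Phi_\mu(y)-\inf\Phi_\mu\le\nu^2\qquad\text{if }\nu\le1/2. \tag{3.3}$$

The step size $\gamma=1/(2+2\nu^2)$ gives local norm $\gamma\nu\le1/4$. While $\nu>1/2$, each update thus lowers $\Phi_\mu$ by at least $\gamma(1-\gamma)\nu^2\ge1/20$. The result follows because $\Phi_\mu\ge0$. ∎

### 3.2. Accuracy under a correct guess

In this subsection the guess is correct. By complementarity and (2.4), we then have $E(y^*)\le mg/2$. Also, $B(y)\le n\ln(8\kappa)$ for all $y\ge0$ with $e^Ty=1$. Hence $\Phi_\mu(y^*)\le W-1$ for $\mu\ge g$, and (3.3) gives

$$\Phi_\mu(y)\le W\qquad\text{whenever }\mu\ge g\text{ and } y\text{ is }\mu\text{-centered}. \tag{3.4}$$

Define the positive definite quadratic form

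$$\Gamma(h):=\|r(h)\|^2+\sum_ih_i^2/\theta_i.$$

From (3.1), $r(y^*)=0$, and the inequality $(a+b)^2\le2a^2+2b^2$, we obtain

$$E(y)\le\Gamma(y-y^*)+mg\qquad\text{and}\qquad\Gamma(y-y^*)\le4\kappa E(y)+2mg\qquad\text{for } y\in\Omega. \tag{3.5}$$

Diagonalize $\Gamma$ and $|\cdot|^2$ simultaneously on $\{h:e^Th=0\}$. In suitable coordinates $\hat h_1,\dots,\hat h_{m-1}$, we have

$$\Gamma(h)=\sum_k\hat h_k^2,\qquad |h|^2=\sum_k\hat h_k^2/\sigma_k,\qquad \sigma_k\in(0,\infty].$$

We call the $\sigma_k$ the *critical scales*. They do not change during a run of Algorithm 1, and they are never computed. The next lemma shows that long steps succeed away from them.

**Lemma 3.4.** *Let $y$ be $\mu$-centered, and let $0<\eta\le2^{-4W}$ satisfy $\eta\mu\ge g$. Suppose that no critical scale lies in $[\eta^2\mu,\ \eta^{-4}\mu]$. Then $\mathrm{Center}(y+h(y,\mu,\eta),\,\eta\mu)$ succeeds.*

*Proof.* The numerical estimates below use $W\ge6$, $n\le W$, $m+1\le W$, $8\kappa\le2^W$, and $\eta\le2^{-4W}$.

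By (3.4), we have $E(y)\le W\mu$ and $B(y)\le W$. The barrier is a sum of $2n$ nonnegative terms, one for each eigenvalue of $H(y)-\frac12I$ and of $2\kappa I-H(y)$. These eigenvalues are therefore at least $\exp(-W)$.

Call $h$ *short* if $|h|\le\frac12\exp(-W)$. For short $h$, we have $y+h\in\Omega$ and $B(y+h)\le W+2n\le3W$. In addition, $H(y+h)$ lies between $(1-2|h|)H(y)$ and $(1+2|h|)H(y)$. Thus (3.2) gives

$$\big|E(y+h)-E(y)-\nabla\psi(y)^Th-\tfrac12A(h)\big|\le2|h|A(h). \tag{3.6}$$

Applying this to $h$ and $h/2$, and using $|h|\le1/20$, shows that

$$E(y+h)-2E(y+h/2)+E(y)\ge A(h)/8.$$

Since $E\ge0$, every short $h$ satisfies

$$A(h)\le8\big(E(y+h)+E(y)\big). \tag{3.7}$$

Let $\mathcal M(h)$ be the objective of (2.5) plus the constant $E(y)$.

*A comparison step.* Split $y-y^*=h_>+h_<$, where $h_>$ collects the coordinates with $\sigma_k>\eta^{-4}\mu$ and $h_<$ those with $\sigma_k<\eta^2\mu$. By (3.5) and the bound $|y-y^*|^2\le4n\kappa^2$, we have

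$$|h_>|^2\le\frac{\eta^4}{\mu}\,\Gamma(y-y^*)\le6\kappa W\eta^4,\qquad \Gamma(h_<)\le\eta^2\mu\,|h_<|^2\le4n\kappa^2\eta^2\mu\le\eta\mu .$$

Thus $h^\circ:=-h_>$ is short. Since $y+h^\circ=y^*+h_<$, (3.5) gives

$$E(y+h^\circ)\le\eta\mu+mg\le W\eta\mu.$$

Then $A(h^\circ)\le16W\mu$ by (3.7), and (3.6) yields

$$\mathcal M(h^\circ)\le W\eta\mu+32W\sqrt{6\kappa W}\,\eta^2\mu+6\kappa W\eta^2\mu\le2W\eta\mu. \tag{3.8}$$

*The computed step.* Let $h:=h(y,\mu,\eta)$ and $T:=\frac12A(h)+\mu|h|^2/\eta^2$. Because $h$ minimizes the quadratic $\mathcal M$, we have $\mathcal M(\gamma h)=E(y)-(2\gamma-\gamma^2)T$ for all $\gamma$.

Suppose that $T>4W\mu$, and choose $\gamma\in(0,1)$ with $\gamma^2T=4W\mu$. Then $A(\gamma h)\le8W\mu$ and $|\gamma h|\le2\eta\sqrt W$, so $\gamma h$ is short. Also $\mathcal M(\gamma h)\le-3W\mu$. Now (3.6) gives

$$E(y+\gamma h)\le-3W\mu+32W^{3/2}\eta\mu<0,$$

which contradicts (3.1).

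Hence $T\le4W\mu$, so that $A(h)\le8W\mu$ and $|h|\le2\eta\sqrt W$. In particular, $h$ is short. By (3.6) and (3.8),

$$E(y+h)\le\mathcal M(h^\circ)+32W^{3/2}\eta\mu\le34W^2\eta\mu .$$

It follows that $\Phi_{\eta\mu}(y+h)\le37W^2$, and Lemma 3.3 applies. ∎

**Lemma 3.5.** *If the guess is correct, then Algorithm 1 returns $\bar x$ with $\|\bar x-x^*\|\le\rho$.*

*Proof.* By (2.3), $\|r(y^\circ)\|\le2\sqrt n\,\kappa$. Both $Y_i^2/\theta_i$ and $\theta_iS_i^2$ are at most $4^LG$, and $g\ge2^{-4L}G$. Thus (3.1) gives

$$E(y^\circ)\le(\kappa+2m)4^LG\le2^{t_0}g,$$

and step 1 succeeds by Lemma 3.3. In step 3, (3.4) gives $\Phi_{\mu/2}(y)\le2W$, so the call $\mathrm{Center}(y,\mu/2)$ succeeds. Every iteration therefore lowers $t$ by at least one.

The numbers $0$, $t_0$, and $\log(\sigma_k/g)$ divide $[0,t_0]$ into at most $m$ intervals. Let $D$ be the distance from the current $t$ to the nearest of these numbers. If $D\ge32W$, then a power of two $j\in[D/8,D/4)$ satisfies the hypotheses of Lemma 3.4 with $\eta=2^{-j}$. In that case $t$ falls by at least $D/8$.

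Consider one interval. At most $64W$ iterations start in it with $D<32W$. Any other iteration that starts in its upper half multiplies the distance from the upper end by at least $9/8$. Any other iteration that starts in its lower half either leaves the interval or multiplies the distance from the lower end by at most $7/8$. There are at most $6\log t_0$ iterations of each of these two kinds.

Hence $t=0$ is reached within the limit in step 2. At that point, (3.1) and (3.4) give

$$\|x(y)-x^*\|^2\le4E(y)\le4Wg\le\rho^2 .$$

This proves the claim. ∎

### 3.3. Overall complexity

We now allow an arbitrary guess. The essential property of the test is that whatever it certifies is true, even when other components of the guess are wrong.

**Lemma 3.6.** *Algorithm 2 never rejects a correct guess. Whenever it returns $(\tilde x,k)$, we have $\tilde x\in P$, $v(\tilde x)-v^*\le g/8$, and $\xi_k\ge u_k+1$.*

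*Proof.* Suppose that $P\cap X\ne\emptyset$, and let $x'$ minimize $v$ over this set. Lemma 3.2 gives

$$\tilde v\le v(x')\le v(\tilde x)\le\tilde v+g/8. \tag{3.9}$$

By strong convexity, $\|\tilde x-x'\|^2\le g/4<\rho^2$.

If the guess is correct, then $x^*\in X$ by Lemma 3.5. Hence $x'=x^*$ and $\|\tilde x-\bar x\|\le2\rho$, so the guess is not rejected.

Conversely, suppose that the guess is not rejected. Then $x'$ lies in the interior of $X$, so $x'=x^*$ by convexity. The bound on $v(\tilde x)$ follows from (3.9), as does $0\le\tilde\tau-v^*\le g/8$.

If $s_i^*\ge\beta_i/2$, then $x^*$ satisfies (2.6). Thus the output $m+i$ implies $s_i^*<\beta_i/2$. If instead some $x\in P\cap X$ satisfies (2.6), then Lemma 3.2, $e^Ty^*=1$, and (2.2) give

$$y_i^*\beta_i/2-g/8\le(y^*)^Ts(x,\tilde\tau)\le g/8 .$$

Hence $y_i^*\le g/(2\beta_i)=\alpha_i/2$. In both cases $\xi_k\ge u_k+1$. ∎

A rejection does not reveal which component of the guess is wrong. The next lemma shows that resetting all increments is nevertheless inexpensive.

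**Lemma 3.7.** *Algorithm 3 terminates after $O(m^2\log^2L)$ calls to Algorithm 2.*

*Proof.* Define a *phase* to be a maximal sequence of calls with no reset between them. At all times, $\Delta_k-1$ is the amount by which $p_k$ has increased in the current phase.

When $p_k$ is updated, its new value is $u_k+1$, which is at most $\xi_k$ by Lemma 3.6. At such an update we have $g>\epsilon$. The index $i$ chosen in Algorithm 2 then has $u_i+u_{m+i}<L$, so the new $p_k$ is at most $L$. Consequently, $p\le\xi$, $\Delta_k-1\le p_k\le L$, and every guess lies in $\{0,\dots,2L\}^{2m}$. A phase thus contains at most $2m\log(L+1)+1$ calls.

If a phase ends in a rejection, then $\xi_k<u_k$ for some $k$, and we charge the phase to $k$. At the end of that phase,

$$0\le\xi_k-p_k<\Delta_k-1\le L .$$

At its start, $\xi_k-p_k$ was larger by the positive integer $\Delta_k-1$. So this difference began the phase in $[1,2L)$ and was more than halved during it. Since it never increases, at most $1+\log(2L)$ phases are charged to any one $k$. There are therefore $O(m\log L)$ phases. ∎

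We can now state the main result.

**Theorem 3.8.** *Let Assumption 2.1 hold, let $\epsilon\in(0,1)$, and put $\lambda:=\log\log(4/\epsilon)$. Algorithm 3 returns $x\in P$ with*

$$v(x)-v^*\le\epsilon R^2\qquad\text{and}\qquad\|x-x^*\|^2\le2\epsilon R^2 .$$

*It solves $O\big(m^2(\lambda+\log\log(4n\kappa))^2\big)$ LPs, each with $O(mn\log(mn\kappa))$ variables and constraints. It performs at most $\mathrm{poly}(n,m,\log\kappa)\,\lambda^4$ further arithmetic operations and comparisons.*

*Proof.* The accuracy follows from Lemma 3.6, (2.2), and undoing the normalization. We have $\log L=O(\lambda+\log\log(4n\kappa))$. The initialization uses $O(m)$ LPs, and each call to Algorithm 2 uses at most two. Whatever the guess, Algorithm 1 takes $O(m(W+\log t_0)W^2\log t_0)$ Newton steps, each of cost polynomial in $n$ and $m$. Lemma 3.7 completes the count. ∎

Some dependence on $\lambda$ is unavoidable. The minimizer of $\max\{x^2-4x,\ 2x^2-4x-2\}$ is $\sqrt2$. A rational number within $O(\sqrt\epsilon)$ of it has denominator $\Omega(\epsilon^{-1/4})$. Producing such a number from fixed rational constants takes $\Omega(\lambda)$ arithmetic operations.

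We close the section with two consequences. The first adds an objective, still without a constraint qualification.

**Corollary 3.9.** *Let $I\preceq Q_i\preceq\kappa I$ for $i\in\mathcal Q$. Let $f$ be affine, or quadratic with $I\preceq\nabla^2f\preceq\kappa I$. Suppose that $\|x\|$, $|f(x)|$, and $|v(x)|$ are at most a known $M\ge1$ on $P$, and that $\min\{f(x):c(x)\le0\}$ is feasible with optimal value $f^*$. For $\epsilon\in(0,1)$, a point $x\in P$ with $v(x)\le\epsilon$ and $f(x)\le f^*+\epsilon$ can be found with $\mathrm{poly}(n,m,\log\kappa,\log\log(4M/\epsilon))$ operations and LPs of polynomial size.*

*Proof.* Let $J:=\lceil\log(4M/\epsilon)\rceil$. For an integer $j\in[-J,J]$, the function $f+\max\{2^jv,2^{j+1}v\}$ is a maximum of $2|\mathcal Q|$ quadratics. After a common scaling, their Hessians lie between $I$ and $2\kappa I$. Theorem 3.8 yields an $(\epsilon/2)$-minimizer $x_j$ of this function over $P$. Comparison with an optimal feasible point gives

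$$f(x_j)+\pi v(x_j)\le f^*+\epsilon/2\qquad\text{for }\pi\in\{2^j,2^{j+1}\}. \tag{3.10}$$

If $v(x_{-J})\le0$, then $x_{-J}$ has the required properties by (3.10). If $v(x_J)>0$, then so does $x_J$.

Otherwise, $O(\log J)$ bisection steps find $j$ with $v(x_j)>0\ge v(x_{j+1})$. Choose convex weights that average these two values to zero. By convexity and (3.10) with $\pi=2^{j+1}$, the corresponding average of $x_j$ and $x_{j+1}$ has $v\le0$ and $f\le f^*+\epsilon/2$. ∎

The second consequence concerns nonquadratic constraints. Its neighborhood of fast convergence does not depend on the constraint gradients.

**Corollary 3.10.** *In* (FP)*, let $P\neq\emptyset$, and let each $c_i$ with $i\in\mathcal Q$ be twice differentiable, with $I\preceq\nabla^2c_i\preceq\kappa I$ and an $M$-Lipschitz Hessian. Suppose that $\kappa$, $M>0$, and a point $x_0$ with $\|x_0-x^*\|\le1/(16n^2M)$ are given. Let $\epsilon$ and $\lambda$ be as in Theorem 3.8. Then $x\in P$ with $v(x)-v^*\le\epsilon/M^2$ can be found from $O(\lambda)$ evaluations of the functions and their first two derivatives, together with $\mathrm{poly}(n,m,\log\kappa,\lambda)$ operations and LPs of polynomial size.*

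*Proof.* Put $j_0:=2$, $j_{k+1}:=\lfloor3j_k/2\rfloor$, and $R_k:=2^{-j_k}/(4n^2M)$. Suppose that $\|x_k-x^*\|\le R_k$.

Replace each $c_i$ by its second-order Taylor polynomial at $x_k$, and intersect $P$ with the cube $\|x-x_k\|_\infty\le R_k$. Use Theorem 3.8, with origin $x_k$ and radius $nR_k$, to solve this problem to accuracy $MR_k^3$. Call the result $x_{k+1}$.

The Taylor errors on the cube are at most $Mn^{3/2}R_k^3/6$. Hence

$$\tfrac12\|x_{k+1}-x^*\|^2\le v(x_{k+1})-v^*\le2n^2MR_k^3\le\tfrac12R_{k+1}^2 .$$

The claim follows by induction, since $j_k$ grows geometrically. ∎

## 4. Exact infeasibility detection

We now take integer data of total encoding length $\Lambda$. Rational data reduce to this case by clearing denominators.

A *straight-line program* starts from $1$ and forms each new integer by adding, subtracting, or multiplying two earlier ones. PosSLP is the problem of deciding whether its last integer is positive. We use three known results.

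**(F1)** Polynomially many arithmetic operations and comparisons on rational inputs can be simulated in polynomial time with an oracle for PosSLP [1].

**(F2)** Let $T\subseteq\mathbb R^d$, with $d\ge2$, be a nonempty convex set defined by $q$ weak inequalities of degree at most two, with integer coefficients of magnitude at most $U$. Put $V:=(U+d+q)^{2^{O(d)}}$, with a suitable absolute constant in the exponent. Then $T$ contains a point of norm at most $V$ [4]. If $T$ is compact, the minimum of a coordinate over $T$ is zero or has magnitude at least $1/V$ [14, Theorem 1.1].

**(F3)** A rational LP can be solved with a number of arithmetic operations and comparisons that is polynomial in its numbers of variables and constraints [25].

### 4.1. Positive definite Hessians

**Theorem 4.1.** *Suppose that $Q_i\succ0$ for all $i\in\mathcal Q$. With $\mathrm{poly}(\Lambda)$ arithmetic operations, comparisons, and LPs of polynomial dimensions, one can determine whether $P$ is empty and, if it is not, whether $v^*$ is negative, zero, or positive. Given* (F3)*, this problem is solvable in polynomial time with an oracle for* PosSLP.

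*Proof.* One LP tests whether $P$ is empty. If it is not, then by Cramer's rule it contains a point $x_1$ of norm $2^{\mathrm{poly}(\Lambda)}$.

Each $Q_i$ with $i\in\mathcal Q$ is an integer positive definite matrix, so $\det Q_i\ge1$. After multiplying the constraints by a common power of two, we may therefore take $I\preceq Q_i\preceq\kappa I$ with $\kappa=2^{\mathrm{poly}(\Lambda)}$. Strong convexity and $v(x^*)\le v(x_1)$ give $\|x^*-x_1\|\le2\max_i\|\nabla c_i(x_1)\|$. So $R=2^{\mathrm{poly}(\Lambda)}$ is admissible.

Choose an integer $\tau_1\ge v(x_1)$ of magnitude $2^{\mathrm{poly}(\Lambda)}$, and apply (F2) to the compact convex set $\{(x,\tau):x\in P,\ v(x)\le\tau\le\tau_1\}$. This gives a number $\delta=2^{-2^{\mathrm{poly}(\Lambda)}}$, computable by repeated squaring, such that $v^*=0$ or $|v^*|\ge3\delta$.

Apply Theorem 3.8 with $\epsilon R^2=\delta$, so that $\lambda=\mathrm{poly}(\Lambda)$. The value $v(x)$ at the output is negative, in $[0,\delta]$, or at least $3\delta$, according as $v^*$ is negative, zero, or positive. The last assertion follows from (F1) and (F3). ∎

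The oracle in this theorem cannot be removed unless PosSLP is itself solvable in polynomial time.

**Theorem 4.2.** PosSLP *reduces in polynomial time, by a many-one reduction, to the feasibility of a system of quadratic inequalities with rational coefficients and positive definite Hessians. Given* (F3)*, the two problems are therefore equivalent under polynomial-time Turing reductions.*

*Proof.* Replacing the output $z$ by $2z-1$, we may assume that the program has $k\ge1$ steps and a nonzero output. Let $a\le1/2$ be a positive number, to be chosen later.

*A circuit with small values.* Represent each integer $z$ of the program by a pair $(u,w)$ with $u=zw$, beginning with $(a,a)$. A product is represented by $(uu',ww')$, and a sum or difference by $(uw'\pm u'w,\ ww')$. Implement each multiplication through

$$uu'=\Big(\frac{u+u'}2\Big)^2-\Big(\frac{u-u'}2\Big)^2 .$$

The result is a circuit with input $a$ and two kinds of gates: squarings, and linear combinations of two earlier values with coefficients in $\{\pm1,\pm\frac12\}$. All its values have magnitude at most $a$. Its output $o$ has the sign of the program's output, and $|o|\ge a^{2^k}$.

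*Variables.* Give the input and each linear gate a block consisting of one variable. For a squaring gate whose argument is the variable $p_1$, introduce a block of variables $p_j$, intended to equal $p_1^j$, for

$$j\in\mathcal J:=\{2,4,\dots,2^{k+1}\}\cup\{3,6,\dots,3\cdot2^{k-1}\}.$$

Their defining equations are $p_j=p_{j/2}^2$ if $j$ is a power of two, and $p_j=p_{j/3}\,p_{2j/3}$ otherwise. The value of the gate is $p_2$.

Order the blocks as in the circuit, and order each block by increasing $j$. Let $x\in\mathbb R^n$ collect the variables. Let $\hat x$ be their intended values, so that $\|\hat x\|_\infty\le a$, and let $\varrho_i(x)$ be $x_i$ minus its defining expression.

We have $\varrho(\hat x)=0$ and $\|\nabla^2\varrho_i\|\le2$. The Jacobian of $\varrho$ at $\hat x$ is unit lower triangular, and the off-diagonal magnitudes in each row sum to at most $2$. Forward substitution gives

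$$\max_i|\nabla\varrho_i(\hat x)^Th|\ge2^{-n}\|h\|_\infty\qquad\text{for all } h. \tag{4.1}$$

*A strongly convex quadratic that nearly vanishes at $\hat x$.* For a block consisting of the single variable $x_i$, put $T:=\varrho_i^2$.

For a squaring block, let $(j',j''):=(j/2,3j/2)$ if $j$ is a power of two, and $(j',j''):=(2j/3,4j/3)$ otherwise. Then $j'+j''=2j$. Put

$$T:=\sum_{j\in\mathcal J}j^{-20}\big(p_j^2-p_{j'}p_{j''}\big),$$

omitting the product for $j=2^{k+1}$. All remaining indices lie in $\mathcal J\cup\{1\}$.

Write $\bar p_j:=j^{-10}p_j$. Since $(j'j''/j^2)^{10}\le(8/9)^{10}<1/3$, each product term is at most $(\bar p_{j'}^2+\bar p_{j''}^2)/6$ in magnitude. Each index occurs in at most three products, and the index $1$ occurs once. Therefore

$$T\ge\tfrac12\sum_{j\in\mathcal J}\bar p_j^2-\tfrac16p_1^2 .$$

For a linear gate, $T\ge\frac12x_i^2-4\|x_{\rm earlier}\|^2$. So in all cases the quadratic part of $T$ is at least

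$$\gamma\|x_{\rm block}\|^2-4\|x_{\rm earlier}\|^2,\qquad\text{where }\gamma:=2^{-20(k+1)-1}.$$

Number these functions $T_1,\dots,T_b$ in block order. Put $\omega:=\gamma/16$ and $q:=\sum_t\omega^tT_t$. Since $4\sum_{t'>t}\omega^{t'}\le\gamma\omega^t/2$, we have $\nabla^2q\succeq\zeta I$ with $\zeta:=\gamma\omega^b$. Neither $n$ nor $\zeta$ depends on $a$.

At $\hat x$, every summand of every $T_t$ vanishes, except those with $j=2^{k+1}$. The gradient of $T_t$ at $\hat x$ is zero for a single-variable block. For a squaring block its $1$-norm is at most $4a\sum_{j\ge2}j^{-20}\le a$. Consequently,

$$0\le q(\hat x)\le a^{2^{k+2}}\qquad\text{and}\qquad\|\nabla q(\hat x)\|_1\le a. \tag{4.2}$$

*The inequalities.* Set $a:=2^{-n-3}\zeta$, a number of polynomial encoding length. With $x_{\rm out}$ denoting the output variable, define

$$c_{i,\pm}(x):=q(x)-a\,x_{\rm out}\pm\tfrac{\zeta}{4}\varrho_i(x),\qquad i=1,\dots,n .$$

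Each of these functions has Hessian at least $\frac\zeta2I$ and takes the value $q(\hat x)-ao$ at $\hat x$. By convexity, (4.1), and (4.2),

$$\max_{i,\pm}c_{i,\pm}(\hat x+h)\ge q(\hat x)-ao+\big(2^{-n-2}\zeta-2a\big)\|h\|_\infty=q(\hat x)-ao .$$

Thus $v^*=q(\hat x)-ao$. Since $|ao|\ge a^{2^k+1}>q(\hat x)\ge0$, the system is feasible exactly when $o>0$. The equivalence follows from Theorem 4.1. ∎

### 4.2. Positive semidefinite Hessians

When the Hessians may be singular, Theorem 3.8 applies once the multipliers are known to a few significant digits. This information has a short binary encoding.

**Theorem 4.3.** *Given* (F3)*, the feasibility of a system of convex quadratic inequalities with integer coefficients lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

*Proof.* Call a positive number *moderate* if it lies between $2^{-2^{\mathrm{poly}(\Lambda)}}$ and $2^{2^{\mathrm{poly}(\Lambda)}}$. By (F2), we may append a ball constraint of moderate radius without changing feasibility.

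Let $c_1,\dots,c_m$ be the resulting functions, including any affine ones, and let $v^*:=\min_x\max_ic_i(x)$. By (F2) again, there is a known moderate $\delta$ such that $v^*\le0$ or $v^*\ge2\delta$. Put $g_i:=c_i-\delta$.

A certificate is a vector $w>0$ of moderate floating-point numbers with $O(\log m)$ significant bits. Its length is polynomial. For $\chi\in\{0,1\}$, define

$$h_i:=w_ig_i+\chi,\qquad F:=\sum_jh_j+\tfrac12\max_i|h_i|=\max_{i,\pm}\Big(\sum_jh_j\pm\tfrac12h_i\Big).$$

The Hessians of the $2m$ pieces lie between $\frac12H(w)$ and $\frac32H(w)$. We have $H(w)\succ0$ because of the ball constraint.

Symmetric Gaussian elimination, followed by scaling with powers of two whose exponents are found by bisection, gives coordinates in which $2I\preceq H(w)\preceq8I$. Every nonzero number computed so far has moderate magnitude, so the minimizer of $F$ has a moderate norm bound. Theorem 3.8, with $\kappa=12$, therefore minimizes $F$ to any moderate accuracy in polynomial time with a PosSLP oracle.

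*Certifying infeasibility.* Take $\chi=0$, minimize $F$ to accuracy $\delta/4$, and accept if the computed value is at least $\delta/2$. This is sound, since $F$ is negative at any feasible point.

If the system is infeasible, then multipliers $y\ge0$ with $\sum_iy_i=1$ satisfy $\sum_iy_ig_i\ge\delta$ everywhere. The strongly convex function $\sum_ig_i$ is bounded below by the negative of a moderate number. Adding a small moderate number to every $y_i$ therefore gives moderate weights $y'$ with $\sum_iy_i'g_i\ge\delta/2$.

Choose $w$ with $|y_i'/w_i-1|\le1/(2m)$ for all $i$. Then $F\ge\sum_i(y_i'/w_i)h_i\ge\delta/2$ everywhere, so $w$ is accepted.

*Certifying feasibility.* Take $\chi=1$, minimize $F$ to accuracy $1/12$, and accept if the computed point satisfies $g_i\le0$ for all $i$. This is sound, since it implies $v^*\le\delta$ and hence $v^*\le0$.

If the system is feasible, let $x_c$ minimize $-\sum_i\ln(-g_i)$ over the bounded nonempty set on which all $g_i<0$. Put $\sigma_i:=-g_i(x_c)$. Stationarity and convexity give

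$$\sum_i\big(g_i(x)/\sigma_i+1\big)\ge0\qquad\text{for all } x. \tag{4.3}$$

At a feasible $x$, this shows that $\sigma_i\ge\delta/m$. The ball constraint bounds $\sigma_i$ from above, so each $\sigma_i$ is moderate.

Choose $w$ with $|1/(w_i\sigma_i)-1|\le1/(12m)$ for all $i$. Substituting $g_i=(h_i-1)/w_i$ in (4.3) gives $\sum_jh_j\ge-(\max_i|h_i|+1)/12$. Hence

$$F\ge\tfrac5{12}\max_i|h_i|-\tfrac1{12}.$$

Also $|h_i(x_c)|\le1/(6m)$, so $F(x_c)\le1/4$. The computed point thus has $F\le1/3$, and therefore $\max_i|h_i|\le1$. This means that $g_i\le0$ for all $i$, and $w$ is accepted. ∎

## 5. Conclusion

For strongly convex quadratic constraints, a doubly logarithmic dependence on the accuracy is compatible with a polynomial dependence on the dimensions, even at degenerate or infeasible instances. The work needed beyond linear algebra consists of LPs that model the constraints only coarsely. Given strongly polynomial LP, deciding feasibility exactly has the complexity of PosSLP.

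These results are theoretical. We have not optimized the polynomials or the exponent of $\lambda$, and the intermediate numbers can be very long, so we make no polynomial claim about bit operations. The main open question is whether the certificates of Theorem 4.3 can be found with polynomially many operations, which would extend Theorem 4.1 to all convex quadratic constraints. The corresponding questions for second-order cone and semidefinite constraints are also not settled here.
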